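\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{natbib,amsmath,amssymb,amsthm}
\bibpunct{(}{)}{;}{a}{}{,}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks[1]

\begin{document}
\title{Limits of moment methods of every order for gene regulatory networks under the Poisson log-normal model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A gene regulatory network can be described by the latent precision matrix of a Poisson log-normal (PLN) model. The PLNet estimator of Xiao et al.\ (2021) avoids the likelihood of this model by using two moments of the counts. Here, we ask how much can be gained from moments of every order. We first construct latent laws that have all the mixed moments of one PLN model but are nearly indistinguishable from a PLN model with another network. Suppose that the latent means and variances of the $p$ genes are bounded and the library sizes are bounded below. Suppose that each row of the precision matrix has at most $d$ nonzero entries, with magnitudes in $[\theta,M]$, where $6\le d\le p^{1/2}$, $\theta\le M/16$ and $M$ exceeds a constant. For methods that are valid under every latent law with log-normal moments, order $M^4d^4\theta^{-2}\log p$ cells are necessary and sufficient for network recovery, at every sequencing depth. In the exact PLN model at sufficient depth, order $M^2d\theta^{-2}\log p$ cells suffice. We then locate a phase transition in the exact log-normal model. Let $q$ genes be driven by $r<q$ factors with generic positive loadings, and let their residual variance $t$ double. For a polynomial statistic of unrestricted degree to move by one standard deviation, order $t^{-2}$ noiseless cells are needed as $t\to0$ if $r>q/2$, but $t^{-o(1)}$ suffice if $r<q/2$. For two genes and one factor, the order $t^{-2}$ can be improved if the latent covariance is below $\pi$, and generically cannot if it is above $\pi$.
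\end{abstract}

\section{Introduction}
Single-cell RNA sequencing records the expression of each gene as a count. The Poisson log-normal (PLN) distribution \citep{AH} separates the measurement noise in these counts from a latent normal vector of log-expressions, whose precision matrix $\Theta$ describes the regulatory network. Its likelihood is an integral over all $p$ genes, and is usually approximated, for example variationally \citep{CRM}.

\citet{X21} took a different route. Their estimator, PLNet, reads the latent covariance matrix off the first two moments and inverts it with the D-trace loss of \citet{ZZ}. They proved convergence and sign consistency under an irrepresentability condition, for $p$ growing as any power of the number $n$ of cells. A later version uses marginal likelihoods instead \citep{X22}, but moment estimators remain in use for latent networks of counts \citep{ZL,MKS}. Every mixed moment of the PLN model has a closed form. It is therefore natural to try to improve PLNet by adding higher moments.

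One obstacle is that the log-normal law is not determined by its moments \citep{Heyde}. The work closest to ours is that of \citet{Carron}, who computed the Fisher information carried by all moments of one log-normal variable. Its share of the total tends to zero as the variance grows, and to one as the variance vanishes. \citet{CN} exhibited multivariate laws with log-normal moments and argued that the effect is negligible for small fluctuations. These results do not give the number of cells needed to recover a network, and they do not show an unbounded loss when the variances are bounded, as they are in the theory of PLNet.

In this article, we show that near-collinearity of the genes causes an unbounded loss under any fixed bound on the variances, however small. We first find the minimax rate and the sample size for sign consistency when the latent law is only assumed to have all the moments of a log-normal law. For precision matrices with at most $d$ nonzero entries per row, each at most $M$ in magnitude, the element-wise rate is $\min\{M,M^2d^2(\log p/n)^{1/2}\}$. This assumes bounded latent means and variances, library sizes bounded below, $6\le d\le p^{1/2}$ and $M$ above a constant. Two moments already attain the rate, and neither irrepresentability nor deeper sequencing improves it. We then determine, for generic positive factor loadings, when higher moments do help. They help dramatically if there are fewer than half as many factors as genes, and only by a constant if there are more. In the smallest boundary case the threshold is a covariance of $\pi$.

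The proofs reduce these questions to interpolation by Laplace transforms on a projected lattice. The deciding property is whether its gaps at distance $R$ from the origin are larger or smaller than $1/R$. The same scale separates the Fourier uniqueness and non-uniqueness pairs of \citet{KNS}. Our uniqueness arguments use Carleman's formula and the Bernstein-inequality approach to sampling of \citet{Beurling}.

\section{Model}
\subsection{The PLN graphical model}
Let $X_1,\dots,X_n$ be independent and identically distributed vectors in $(0,\infty)^p$, and let $S_1,\dots,S_n$ be known library sizes. Given the $X_i$, the observed counts are independent, with
\begin{equation}\label{poi}
Y_{ij}\sim\mathrm{Poisson}(S_iX_{ij}).
\end{equation}
In the \emph{exact PLN model}, $\log X_i\sim\mathrm N(\mu,\Sigma)$ and the network is $\Theta=\Sigma^{-1}$. Write $\N=\{0,1,\dots\}$ and $X^k=\prod_jX_j^{k_j}$ for the latent vector $X$ of a generic cell. Then
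\begin{equation}\label{mom}
E(X^k)=\exp(k^T\mu+k^T\Sigma k/2)\qquad\text{for all }k\in\N^p.
\end{equation}
The factorial moments of the counts equal these moments times powers of $S_i$.

\subsection{Moment based methods}
We formalize the use of moments in two ways. The \emph{moment model} consists of (\ref{poi}) with any latent law that satisfies all the equations (\ref{mom}) for some $(\mu,\Sigma)$. The target is still $\Sigma^{-1}$, which the moments identify. This follows the usual practice of judging a moment method in the model defined by its moment restrictions \citep{Chamberlain}. The proofs of \citet{X21} use the latent law only through (\ref{mom}). Their guarantees, and any improvement proved from (\ref{mom}) alone, are thus guarantees in the moment model. Our lower bounds for this model cover all estimators.

The second formalization keeps the exact PLN model and restricts the statistic. Let $E_0$ and $E_1$ refer to $\log X\sim\mathrm N(0,\Sigma_0)$ and $\log X\sim\mathrm N(0,\Sigma_1)$, and define
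\[
\Delta(\Sigma_0,\Sigma_1)=\sup_f\frac{|E_1f(X)-E_0f(X)|}{\{\var_0f(X)\}^{1/2}},
\]
where $f$ ranges over all nonconstant polynomials. This is the criterion of the low-degree method \citep{KWB}, with no bound on the degree. Every polynomial $f$ in the $np$ counts satisfies
\begin{equation}\label{tensor}
(E_1f-E_0f)^2\le\{(1+\Delta^2)^n-1\}\var_0f.
\end{equation}
Indeed, $E(f\mid X_1,\dots,X_n)$ is a polynomial with the same means and no larger variance. If $1,f_1,f_2,\dots$ is an orthonormal basis of polynomials under $E_0$, then $\Delta^2=\sum_j(E_1f_j)^2$. Expanding in products of these polynomials and applying the Cauchy--Schwarz inequality gives (\ref{tensor}). For small $\Delta$, a polynomial statistic therefore needs order $\Delta^{-2}$ cells to move by one standard deviation. A sample mean attains this order if the $X_i$ are observed without noise.

\section{Theoretical properties}
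\subsection{Notation}
We write $|x|$ for the Euclidean norm of a vector, $\|A\|_\infty$ for the largest absolute entry of a matrix and $\|A\|_2$ for its operator norm. Let $G$ be the support of $\Theta$, and let $\theta_{\min}$ be the smallest magnitude of a nonzero entry. With $\Gamma=(\Sigma\otimes I+I\otimes\Sigma)/2$, put
\[
\gamma=1-\max_{e\in G^c}\|\Gamma_{e,G}(\Gamma_{G,G})^{-1}\|_1 .
\]
The irrepresentability condition of PLNet is $\gamma>0$, and $\gamma=1$ is its most favourable case. The letters $c$ and $C$ denote positive constants that may change from line to line. All proofs are in the Appendix.

\subsection{Rate of convergence and sign consistency}
\begin{condition}[Boundedness condition]\label{c1}
For fixed $C_0,S_0>0$, we have $|\mu_j|\le C_0$, $\Sigma_{jj}\le C_0$ and $S_i\ge S_0$ for all $i$ and $j$.
\end{condition}
\begin{condition}[Sparsity condition]\label{c2}
Each row of $\Theta$ has at most $d$ nonzero entries, and $\|\Theta\|_\infty\le M$. Here $6\le d\le p^{1/2}$ and $M\ge M_0$, where $M_0\ge1$ is a sufficiently large constant depending only on $C_0$.
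\end{condition}
In this subsection and in Section \ref{ex}, constants depend only on $C_0$ and $S_0$. Estimators may use the numbers that define the parameter class. The library sizes are any given numbers satisfying Condition \ref{c1}.

\begin{theorem}[Minimax rate in the moment model]\label{t1}
Consider the moment model under Conditions \ref{c1} and \ref{c2}, and put
\[
\delta_n=\min\{M,\ M^2d^2(\log p/n)^{1/2}\}.
\]
(a) There is an estimator such that, under every law in the model, $\|\hat\Theta-\Theta\|_\infty\le C\delta_n$ and $\|\hat\Theta-\Theta\|_2\le Cd\delta_n$ with probability at least $1-1/p$.

\noindent(b) For every estimator there is a law in the model, with $\gamma=1$, under which $\|\hat\Theta-\Theta\|_\infty\ge c\delta_n$ with probability at least $1-\exp(-p^{1/4}/8)$. The same holds for the event $\|\hat\Theta-\Theta\|_2\ge cd\delta_n$.
\end{theorem}

\begin{theorem}[Sign consistency in the moment model]\label{t2}
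Consider the moment model under Conditions \ref{c1} and \ref{c2} with $\theta_{\min}\ge\theta$, where $0<\theta\le M/16$. Put $n_*=M^4d^4\theta^{-2}\log p$.

\noindent(a) If $n\ge Cn_*$, there is an estimator that recovers all signs and zeros of $\Theta$ with probability at least $1-1/p$.

\noindent(b) If $n\le cn_*$, then for every estimator there is a law in the model, with $\gamma=1$, under which the estimated support is wrong with probability at least $1-\exp(-p^{1/4}/8)$.
\end{theorem}

The upper bounds are a routine combination of robust first and second moments with constrained inversion, as in \citet{CLL} and \citet{ABFL}. They show that irrepresentability and polynomial growth of $p$ can be dispensed with. The new content is in the lower bounds, which remain true if the $X_i$ themselves are observed. The next result shows that these lower bounds are a cost of relying on moments.

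\begin{theorem}[Sign consistency in the exact model]\label{t3}
Consider the exact PLN model under Conditions \ref{c1} and \ref{c2} with $\theta_{\min}\ge\theta$, where $0<\theta\le M/16$. If $\min_iS_i\ge Cd^2M^5\theta^{-4}$ and $n\ge CM^2d\theta^{-2}\log p$, there is an estimator that recovers all signs and zeros of $\Theta$ with probability at least $1-1/p$.
\end{theorem}

This sample size is known for Gaussian observations \citep{MVL}, and we include a short proof for counts. The required depth does not depend on $n$ or $p$. At that depth, knowing every moment but not the log-normal shape costs a factor of at least $cM^2d^3$ in cells.

\subsection{When higher moments help}
Fix integers $1\le r<q$ and a $q\times r$ loading matrix $L$. For $q$ genes with $r$ factors and residual variance $t$, put
\[
\Delta_t=\Delta(LL^T+tI,\ LL^T+2tI).
\]
As $t\to0$, the leading terms of the two precision matrices differ by a factor of two. A bounded number of observations of $\log X$ distinguishes them, by projection on the kernel of $L^T$.

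Taking $f(X)$ to be one coordinate of $X$ gives $\Delta_t\ge ct$. Suppose that $L^Tk\ne0$ for all nonzero $k\in\Z^q$. Then polynomials of bounded degree give no better order: distinct monomials remain linearly independent at $t=0$, while their means move by $O(t)$. The question is whether unbounded degree beats the resulting sample size $t^{-2}$. In this subsection constants depend only on $L$, and $t$ is sufficiently small.

\begin{condition}[Diophantine condition]\label{c3}
The entries of $L$ are nonnegative, and there are $c>0$ and $0<\beta<1$ such that $|L^Tk|\ge c|k|^{-\beta}$ for all nonzero $k\in\Z^q$.
\end{condition}

\begin{theorem}[Transition at half rank]\label{t4}
(a) Under Condition \ref{c3}, $ct\le\Delta_t\le Ct$. If $r>q/2$, this condition holds for Lebesgue almost every $L\in(0,\infty)^{q\times r}$.

\noindent(b) If $r<q/2$, then for almost every $L\in(0,\infty)^{q\times r}$ there is $\epsilon>0$ such that
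\[
\Delta_t\ge\exp[-\{\log(1/t)\}^{1-\epsilon}].
\]
\end{theorem}

Condition \ref{c3} is unaffected by rescaling $L$. Part (a) therefore applies to three genes with arbitrarily small variances. At half rank, the scale of $L$ matters.

\begin{theorem}[Critical covariance for two genes]\label{t5}
Let $L=(\ell_1,\ell_2)^T$ with $\ell_1,\ell_2>0$, so that the latent covariance of the two genes is $\ell_1\ell_2$.

\noindent(a) If $\ell_1\ell_2<\pi$, then $\Delta_t/t\to\infty$ as $t\to0$.

\noindent(b) If $\ell_1\ell_2>\pi$ and $\ell_1/\ell_2$ is irrational and not a Liouville number, then $ct\le\Delta_t\le Ct$.
\end{theorem}

The arithmetic assumption in (b) means that $|k_1\ell_1+k_2\ell_2|\ge c|k|^{-C}$ for all nonzero $k\in\Z^2$. It holds for almost every ratio.

\section{A least favourable pair of networks}\label{ex}
The lower bounds come from one explicit example. Let $\alpha=2^{1/3}$, $\sigma^2=C_0/6$ and
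\[
L_0=\sigma\begin{pmatrix}1&0\\0&1\\ \alpha&\alpha^2\end{pmatrix},\qquad
L=\begin{pmatrix}L_0&0\\0&L_0\end{pmatrix}.
\]
For $d,M$ as in Condition \ref{c2} and $0<\theta\le M/16$, put
\begin{equation}\label{par}
m=\lfloor d/6\rfloor,\qquad a=M/4,\qquad t=\frac{\theta}{m^2a(a-2\theta)}\asymp\frac{\theta}{M^2d^2}.
\end{equation}
Take six modules of $m$ genes each, and let $g(j)$ be the module of gene $j$. The log-expressions are
\begin{equation}\label{net}
Z_j=W_{g(j)}+\sigma(\varepsilon_j-\bar\varepsilon_{g(j)}),\qquad
W=L\xi+(e_3+e_6)\zeta+e_3\eta+e_6\eta'.
\end{equation}
Here a bar denotes a module average and the $e_g$ are coordinate vectors. The variables $\xi\sim\mathrm N(0,I_4)$, $\varepsilon_j\sim\mathrm N(0,1)$, $\eta,\eta'\sim\mathrm N\{0,1/(am^2)\}$ and $\zeta$ are independent. Let $P_0$ be the exact PLN model with $\zeta=0$, and $P_1$ the one with $\zeta\sim\mathrm N(0,t)$.

Lemma \ref{l3} shows that the network of $P_0$ consists of two disjoint cliques, and that $P_1$ joins them by $9m^2$ edges of strength at least $\theta$. On this pair, moments lose a factor of order at least $d^2$ even when the library sizes are bounded, as in \citet{X21}.

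\begin{theorem}[Separation at every depth]\label{t6}
For any library sizes $S_i\ge S_0$, every polynomial $f$ in the counts of $n$ cells satisfies
\[
(E_1f-E_0f)^2\le\left[\exp\{Cn\theta^2/(M^4d^4)\}-1\right]\var_0f.
\]
A test of $P_0$ against $P_1$ based on logarithms of the module totals has error probabilities at most $CM^4d^2/(n\theta^2)$.
\end{theorem}

\section{Discussion}
Under Conditions \ref{c1} and \ref{c2}, a robust two-moment estimator is optimal, up to constants, among all methods whose guarantees rest on (\ref{mom}). Further progress over this class must use the log-normal shape in some other way. The marginal likelihoods of \citet{X22} do so, and our lower bounds do not apply to them.

The hard networks are ill-conditioned, so the results do not show that moments are inefficient when the spectrum of $\Sigma$ is bounded above and below. The constants also depend on the variance bound $C_0$, and we have not tracked this dependence. We have not determined the threshold for $q=2r\ge4$, or the order of $\Delta_t$ when $\ell_1\ell_2\le\pi$.

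\section{Appendix}
\subsection{Lemmas and proofs}
Let $\phi_s$ be the $\mathrm N(0,sI_r)$ density, let $\phi=\phi_1$, and let $\xi$ have density $\phi$. Write $\hat\kappa(x)=\int e^{x^Tz}\kappa(z)\,dz$ for the Laplace transform and $\lambda_k=L^Tk$. The affinity $\aff(P,Q)=\int(dP\,dQ)^{1/2}$ of two finite measures is monotone in each measure. It is multiplicative over products and does not decrease under a Markov kernel.

\begin{lemma}\label{l1}
Assume Condition \ref{c3} and fix $\tau>0$. Let $(b_k)_{k\in\N^q}$ be real numbers with $\|b\|_\tau=\sum_k|b_k|e^{-\tau|\lambda_k|^2}<\infty$. There is a real function $\kappa$ on $\R^r$ such that
\[
\hat\kappa(\lambda_k)=b_k\quad(k\in\N^q),\qquad|\kappa|\le C\|b\|_\tau\,\phi_{3\tau},
\]
where $C$ depends only on $L$ and $\tau$.
\end{lemma}

\begin{proof}
The matrix $L$ is nonnegative and has no zero row, so $|k|\le C|\lambda_k|$ on $\N^q$. The points of $\Lambda=\{\lambda_k:k\in\N^q\}$ are distinct, and at most $C(1+R)^q$ of them have norm at most $R$. If $|\lambda_k-\lambda_{k'}|\le1$, then $|k-k'|\le C(1+|\lambda_k|)$. Condition \ref{c3} therefore gives
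\[
|\lambda-\lambda'|\ge c(1+|\lambda|)^{-\beta}\qquad(\lambda,\lambda'\in\Lambda,\ \lambda\ne\lambda').
\]
Let $\omega$ be a random vector with a smooth density supported in the unit ball, and put $\psi(x)=Ee^{i\omega^Tx}$. Then $|\psi(x)|\le C_N|x|^{-N}$ for every $N$. Fix $\beta'\in(\beta,1)$ and define
\[
B_\lambda=K(1+|\lambda|)^{\beta'},\qquad U_\lambda(x)=e^{-\tau|x-\lambda|^2/2}\,\psi\{B_\lambda(x-\lambda)\}.
\]
We have $U_\lambda(\lambda)=1$ and $\sum_{\lambda'}e^{-\tau|\lambda'-\lambda|^2/2}\le C(1+|\lambda|)^q$. Choosing first $N$ and then $K$ large gives
\[
\sum_{\lambda'\ne\lambda}|U_\lambda(\lambda')|\le C_N'K^{-N}(1+|\lambda|)^{q-N(\beta'-\beta)}\le1/2\qquad(\lambda\in\Lambda).
\]
The map $(a_\lambda)\mapsto(\sum_\lambda a_\lambda U_\lambda(\lambda'))_{\lambda'}$ is thus within $1/2$ of the identity on $\ell_1(\Lambda)$. Hence there are complex $a_\lambda$ with $\sum|a_\lambda|\le2\|b\|_\tau$ and
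\begin{equation}\label{solve}
\sum_\lambda a_\lambda e^{\tau|\lambda_k|^2}U_\lambda(\lambda_k)=b_k\qquad(k\in\N^q).
\end{equation}
Extend $\phi_\tau$ analytically. The function $e^{\tau|x|^2}U_\lambda(x)$ is the Laplace transform of
\[
\kappa_\lambda(z)=e^{-\tau|\lambda|^2/2}E\{e^{-iB_\lambda\omega^T\lambda}\phi_\tau(z-\tau\lambda-iB_\lambda\omega)\}.
\]
Because $\beta'<1$, we have $B_\lambda^2/(2\tau)\le\tau|\lambda|^2/4+C$. Therefore
\[
|\kappa_\lambda(z)|\le C\exp\left(-\frac{\tau|\lambda|^2}4-\frac{|z-\tau\lambda|^2}{2\tau}\right)\le C\exp\left(-\frac{|z|^2}{6\tau}\right)
\]
uniformly in $\lambda$. By (\ref{solve}), the real part of $\sum_\lambda a_\lambda\kappa_\lambda$ has the required properties.
\end{proof}

The next lemma imitates noise off the factor subspace by a small change within it. Part (a) does this with a signed measure. Part (b) obtains a probability measure by leaving the far tail off the subspace.

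\begin{lemma}\label{l2}
Under Condition \ref{c3} there are $t_0,C>0$, depending only on $L$, with the following properties. Let $H$ be positive semi-definite with $0<\|H\|_2=s\le t_0$, and put $m_k=\exp\{k^T(LL^T+H)k/2\}$.

\noindent(a) There is a function $h$ with $Eh(\xi)^2\le Cs^2$ and $E[\{1+h(\xi)\}e^{k^TL\xi}]=m_k$ for all $k\in\N^q$.

\noindent(b) There is a probability measure $Q$ on $\R^q$ with $\int e^{k^Tw}Q(dw)=m_k$ for all $k\in\N^q$ and $\aff\{Q,\mathrm N(0,LL^T)\}\ge1-Cs^2$.
\end{lemma}

\begin{proof}
Take $\tau=1/24$ and $b_k^\pm=(e^{\pm k^THk/2}-1)/s$. Since $|b_k^\pm|\le|k|^2e^{s|k|^2/2}$ and $|k|\le C|\lambda_k|$, we have $\|b^\pm\|_\tau\le C$ for small $t_0$. Lemma \ref{l1} gives functions $\kappa_\pm$ with
\[
1+s\hat\kappa_\pm(\lambda_k)=e^{\pm k^THk/2},\qquad|\kappa_\pm|\le C\phi_{1/8}.
\]
In particular,
\begin{equation}\label{chi}
\int\frac{(|\kappa_\pm|*\phi)^2}{\phi}\le C\int\frac{\phi_{9/8}^2}{\phi}\le C.
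\end{equation}
Part (a) follows with $h=s(\kappa_+*\phi)/\phi$.

For (b), write $\kappa=\kappa_-$. Let $D$ be the centred ball of radius $R$, where $R^2=6\log(1/s)$. Then $\int_{D^c}\phi\le Ce^{-R^2/3}=Cs^2$. For $y\in D$ and $u\in\R^r$,
\[
\phi(y)/\phi(y+u)\le e^{R|u|+|u|^2/2}\le e^{R^2/12+7|u|^2/2}.
\]
Since $|\kappa(u)|\le Ce^{-4|u|^2}$, it follows for small $t_0$ that
\[
s|\kappa|*(\phi1_D)\le Cs^{1/2}\phi\le\phi/4\qquad\text{on all of }\R^r.
\]
The map $A\mapsto(\phi-s\kappa*A)1_D$ is therefore a contraction, with constant $1/4$, on functions supported in $D$ with the norm $\sup|A|/\phi$. Its fixed point satisfies $|A|\le4\phi/3$, and so $|s\kappa*A|\le\phi/3$ everywhere. Hence $A\ge0$. The function
\[
B=\phi-A-s\kappa*A
\]
vanishes on $D$ and lies between $2\phi/3$ and $4\phi/3$ outside $D$.

Let $Q_A$ and $Q_B$ be the images of $A(z)\,dz$ and $B(z)\,dz$ under $z\mapsto Lz$. Define the positive measure $Q=Q_A+Q_B*\mathrm N(0,H)$. Since $\hat B(\lambda_k)=\hat\phi(\lambda_k)-e^{-k^THk/2}\hat A(\lambda_k)$,
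\[
\int e^{k^Tw}Q(dw)=\hat A(\lambda_k)+e^{k^THk/2}\hat B(\lambda_k)=m_k.
\]
The case $k=0$ shows that $Q$ has mass one, so $\int A=1-\int B\ge1-Cs^2$. Finally, $|A-\phi|\le(4s/3)|\kappa|*\phi$ on $D$. By (\ref{chi}),
\[
\aff\{Q,\mathrm N(0,LL^T)\}\ge\int_D(A\phi)^{1/2}\ge\frac12\int_D\left\{A+\phi-\frac{(A-\phi)^2}{\phi}\right\}\ge1-Cs^2.\qedhere
\]
\end{proof}

\begin{lemma}\label{l3}
The matrix $L$ of Section \ref{ex} satisfies Condition \ref{c3}. If $M_0\ge8/\sigma^2$, both $P_0$ and $P_1$ have latent variances at most $C_0$, $\|\Theta\|_\infty\le M$ and $\theta_{\min}\ge\theta$. The network of $P_0$ consists of two cliques of size $3m$, and that of $P_1$ is complete. Their precision matrices differ by at least $\theta$ in $\|\cdot\|_\infty$ and by at least $d\theta/2$ in $\|\cdot\|_2$.
\end{lemma}

\begin{proof}
For nonzero $k\in\Z^3$, write $L_0^Tk=\sigma(x,y)^T$. The nonzero algebraic integer $k_2+k_1\alpha-k_3\alpha^2$ has the two further conjugates $y+e^{\pm2\pi i/3}\alpha x$. Its norm is a nonzero integer, so $1\le C|k|(x^2+y^2)$. Thus $L_0$, and hence $L$, satisfies Condition \ref{c3} with $\beta=1/2$.

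The latent variances are at most $(1+\alpha^2+\alpha^4)\sigma^2+3/(2a)\le6\sigma^2$. Put $(u_1,u_2,u_3)=(u_4,u_5,u_6)=(-\alpha,-\alpha^2,1)$. Let $T(z)$ and $T'(z)$ be the sums of $u_{g(j)}z_j$ over the first and the last three modules. Then $T(Z)=m(\eta+\zeta)$ and $T'(Z)=m(\eta'+\zeta)$. By (\ref{par}), this pair has precision matrix $aI-b11^T$, where $b=0$ under $P_0$ and $b=\theta$ under $P_1$. It is independent of $\xi$ and $\varepsilon$, so
\[
z^T\Theta z=\sigma^{-2}\sum_j(z_j-\bar z_{g(j)})^2+\sigma^{-2}\sum_{g\ne3,6}\bar z_g^2+a(T^2+T'^2)-b(T+T')^2.
\]
An entry between the two triples of modules equals $-bu_{g(j)}u_{g(l)}$. An entry within a triple differs from $(a-b)u_{g(j)}u_{g(l)}$ by at most $\sigma^{-2}\le a/2$. Since $1\le|u_gu_{g'}|<3$ and $b\le a/4$, its magnitude lies in $[a/4,4a]\subset[\theta,M]$. The difference of the two precision matrices has rank one and operator norm $\theta\sum_ju_{g(j)}^2\ge6m\theta\ge d\theta/2$.
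\end{proof}

\begin{lemma}\label{l4}
If $N\sim\mathrm{Poisson}(\nu)$ with $\nu>0$, then $E\log^4\{(N+1)/\nu\}\le C\nu^{-2}$ for an absolute constant $C$.
\end{lemma}

\begin{proof}
By the inequality $|\log x|\le|x-1|/x^{1/2}$, it suffices to bound $E\{(N+1-\nu)^4/(N+1)^2\}$ by a constant. This is immediate for $\nu\le1$. For $\nu>1$, use the Cauchy--Schwarz inequality with $E(N+1-\nu)^8\le C\nu^4$ and $E(N+1)^{-4}\le24\nu^{-4}$.
\end{proof}

\subsection{Proofs of theorems}
\subsubsection*{Proof of Theorems \ref{t1} and \ref{t2}}
\emph{Lower bounds.} Apply Lemma \ref{l2}(b) to the example with $H=t(e_3+e_6)(e_3+e_6)^T$. This is allowed for large $M_0$, because $\|H\|_2=2t\le4/M$. In (\ref{net}), replace $L\xi+(e_3+e_6)\zeta$ by a vector with law $Q$, independent of the other variables. Call the resulting model $Q_1$. For $k\in\N^{6m}$, the coefficient of $W$ in $k^TZ$ belongs to $\N^6$. Hence $Q_1$ has all the moments of $P_1$. The affinity between $P_0$ and $Q_1$ for $n$ cells is at least
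\[
(1-Ct^2)^n\ge e^{-C_1nt^2}
\]
for some constant $C_1$, whether the latent vectors or the counts are observed.

Form $J=\lfloor p/(6m)\rfloor\ge p^{1/2}/2$ independent blocks of genes. Give any remaining genes independent $\mathrm N(0,1/M)$ log-expressions. Assign each block the label $P_0$ or $Q_1$ by an independent fair coin, with the same label in all cells. By Lemma \ref{l3}, every assignment gives a law in the moment model that satisfies Conditions \ref{c1} and \ref{c2} and has $\theta_{\min}\ge\theta$.

Each network is a disjoint union of cliques, and $\Sigma$ is block diagonal over these cliques. An entry $\Gamma_{(i,j),(k,l)}$ can be nonzero only if $i,k$ share a clique and $j,l$ share a clique. Thus $\Gamma_{G^c,G}=0$ and $\gamma=1$.

By Le Cam's inequality $\int\min(dP,dQ)\ge\aff(P,Q)^2/2$, the Bayes error for one label is at least $e^{-2C_1nt^2}/4$. By (\ref{par}), this is at least $p^{-1/4}/4$ when $n\le cn_*$. The posterior factorizes over the blocks. Any rule therefore finds all labels with average probability at most
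\[
(1-p^{-1/4}/4)^J\le\exp(-p^{1/4}/8).
\]
The support of $\Theta$ determines the labels, which proves Theorem \ref{t2}(b). By Lemma \ref{l3}, so does an estimate with element-wise error below $\theta/2$, or one with operator norm error below $d\theta/4$. Taking $\theta$ to be a small constant multiple of $\delta_n$ ensures that $\theta\le M/16$ and $n\le cn_*$. This proves Theorem \ref{t1}(b).

\emph{Upper bounds.} If $\delta_n\ge cM$, the zero estimator proves Theorem \ref{t1}(a). Otherwise, and also in Theorem \ref{t2}(a), we may assume that $n\ge C\log p$ and $\delta_n<M$. The variables $Y_{ij}/S_i$, $Y_{ij}(Y_{ij}-1)/S_i^2$ and $Y_{ij}Y_{il}/S_i^2$, $j\ne l$, have variances at most $C$. Their means are the first and second latent moments, which lie in $[1/C,C]$.

Split the cells into $\lceil C\log p\rceil$ groups of nearly equal size, and estimate each moment by the median of its group means. By the inequalities of Chebyshev and Hoeffding, all errors are at most $C(\log p/n)^{1/2}$ with probability at least $1-1/p$. Substitution in $\Sigma_{jl}=\log E(X_jX_l)-\log EX_j-\log EX_l$ gives an estimator with
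\[
\|\tilde\Sigma-\Sigma\|_\infty\le\epsilon=C(\log p/n)^{1/2}.
\]
Choose a matrix $\tilde\Theta$ whose columns have $\ell_1$-norm at most $Md$ and which satisfies $\|\tilde\Sigma\tilde\Theta-I\|_\infty\le Md\epsilon$. The true $\Theta$ is feasible. From
\[
\tilde\Theta-\Theta=\Theta\{(\Sigma-\tilde\Sigma)\tilde\Theta+\tilde\Sigma\tilde\Theta-I\}
\]
we get $\|\tilde\Theta-\Theta\|_\infty\le2M^2d^2\epsilon$. Set to zero the entries of magnitude at most this bound. The resulting error is at most $4M^2d^2\epsilon$ in each entry and vanishes outside $G$. It has at most $d$ nonzero entries in each row and column. Both parts (a) follow. \qed

\subsubsection*{Proof of Theorem \ref{t3}}
Put $Z_i=\log X_i$, $T_{ij}=\log\{(Y_{ij}+1)/S_i\}$ and $S=\min_iS_i$. Lemma \ref{l4} gives $E|T_{ij}-Z_{ij}|\le CS^{-1/2}$. Call a vector sparse if it has at most $2d$ nonzero entries. If $w$ is sparse and $w^T\Sigma w=1$, then $|w_j|\le\Theta_{jj}^{1/2}\le M^{1/2}$, so
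\[
E|w^T(T_i-Z_i)|\le Cd(M/S)^{1/2}.
\]
The density of $w^TZ_i$ is bounded by one. By Markov's inequality, the distribution functions of $w^TT_i$ and $w^TZ_i$ differ by at most $C(d^2M/S)^{1/4}$.

Half-spaces with sparse normals form a union of at most $p^{2d}$ classes of Vapnik--Chervonenkis dimension $2d+1$, and so have dimension at most $Cd\log p$. For $n$ independent observations and a class of dimension $V$, the expected uniform deviation of the empirical measure from its mean is at most $C(V/n)^{1/2}$. See \citet[Section 8.3]{Vershynin}, whose symmetrization argument needs only independence. By the bounded differences inequality, with probability at least $1-1/p$ the empirical measure of the $T_i$ is within
\[
\epsilon=C\{(d\log p/n)^{1/2}+(d^2M/S)^{1/4}\}
\]
of $\mathrm N(\mu,\Sigma)$ on all these half-spaces.

Choose any normal law with this property whose precision matrix $\Theta'=\Sigma'^{-1}$ satisfies Condition \ref{c2}. If two normal distribution functions differ by at most $2\epsilon$, with $\epsilon$ small, their variance ratio is $1+O(\epsilon)$. This follows by comparing the masses they give to the one-standard-deviation interval of the narrower law. Hence $w^T\Sigma'w/(w^T\Sigma w)=1+O(\epsilon)$ uniformly over nonzero sparse $w$. For $x=e_j\pm e_l$,
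\[
x^T\Theta x=\max_{w\ne0\text{ sparse}}\frac{(x^Tw)^2}{w^T\Sigma w},
\]
since $\Theta x$ is sparse. The same identity holds for $\Theta'$. Polarization gives $\|\Theta'-\Theta\|_\infty\le CM\epsilon<\theta/2$, and we threshold $\Theta'$ at $\theta/2$. \qed

\subsubsection*{Proof of Theorem \ref{t4}}
(a) Realize the first law as $\log X=L\xi+t^{1/2}\varepsilon$, with $\varepsilon\sim\mathrm N(0,I_q)$ independent of $\xi$. Take $h$ from Lemma \ref{l2}(a) with $H=tI$. The case $k=0$ gives $Eh(\xi)=0$. For monomials, and hence for all polynomials,
\begin{equation}\label{cov}
E_1f-E_0f=\mathrm{cov}_0\{h(\xi),f(X)\}.
\end{equation}
The Cauchy--Schwarz inequality gives $\Delta_t\le Ct$.

If $r>q/2$, choose $\beta\in(q/r-1,1)$. Within a bounded box, the matrices with $|L^Tk|\le|k|^{-\beta}$ have measure $O(|k|^{-r(1+\beta)})$, which is summable over nonzero $k\in\Z^q$. Also, for almost every $L$, no such $k$ has $L^Tk=0$. The Borel--Cantelli lemma gives Condition \ref{c3}.

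(b) \emph{Step 1: the exponents are dense.} For almost every $L$ we can write $L^Tk=L_1^T(k'+Vk'')$, where $L_1$ is the invertible top $r\times r$ block of $L$ and $k=(k',k'')\in\Z^r\times\Z^{q-r}$. Fix $\beta$ with $r/(q-r)<\beta<1$. By the Borel--Cantelli lemma, almost every $V$, and so almost every $L$, satisfies $\dist(V^Ty,\Z^{q-r})\ge c|y|^{-\beta}$ for all nonzero $y\in\Z^r$.

We use Khintchine's transference theorem \citep[Chapter V, Theorem XVII]{Cassels} in the following form. There is $K=K(q)$ such that, if $\dist(V^Ty,\Z^{q-r})\ge K/R$ for all $y\in\Z^r$ with $0<|y|\le Y$, then every point of $\R^r$ is within $K/Y$ of some $k'+Vk''$ with $|k''|\le R$. Here we may take $Y\asymp R^{1/\beta}$. Hence there are $\delta,C_1>0$ such that, for large $R$, every $x$ with $|x|\le2R$ is within $R^{-1-2\delta}$ of some $\lambda_k$ with $k\in\Z^q$ and $|k|\le C_1R$.

Let $k_*\in\Z^q$ be a nearest point to a vector of length $4C_1R$ in the kernel of $L^T$. Then $|\lambda_{k_*}|\le C$. Put $\mathcal K=\{k\in\Z^q:|k-k_*|\le C_1R\}$. Every $x$ with $|x|\le R$ is within $R^{-1-2\delta}$ of some $\lambda_k$ with $k\in\mathcal K$.

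\emph{Step 2: an approximate identity on the factor subspace.} Put $A=R^\delta$ and choose $R$ so that $e^{-AR^2/2}=t$. We claim that there are real $c_k$, $k\in\mathcal K$, with
\begin{equation}\label{approx}
\sum_k|c_k|e^{A|\lambda_k|^2}\le2,\qquad\sup_{|z|\le AR/2}\Big|1-\sum_kc_ke^{\lambda_k^Tz}\Big|\le t.
\end{equation}
Suppose not. By the Hahn--Banach theorem there is a signed measure $\nu$ on $\{|z|\le AR/2\}$, of total variation at most one, such that the entire function $v(x)=e^{-Ax^Tx}\int e^{x^Tz}\nu(dz)$ satisfies
\begin{equation}\label{dual}
v(0)>t+2\max_{k\in\mathcal K}|v(\lambda_k)|.
\end{equation}
For real $x$ and $y$,
\[
|v(x+iy)|\le\exp(AR|x|/2-A|x|^2+A|y|^2).
\]
Thus $|v(x)|\le t$ for $|x|\ge R$, and $v_*=\sup_{\R^r}|v|>t$ is attained at some $x_0$ with $|x_0|<R$. For $|y|=R$, the same bound gives $|v(x+iy)|\le v_*e^{2AR^2}$.

For a real unit vector $u$, the three-lines theorem now gives $|v(x+su)|\le v_*e^{2AR|\mathrm{Im}\,s|}$ when $|\mathrm{Im}\,s|\le R$. Cauchy's estimate on a circle of radius $1/(2AR)$ yields $|\nabla v|\le2eARv_*$ on $\R^r$. The point $\lambda_k$ nearest to $x_0$ therefore has $|v(\lambda_k)|\ge v_*(1-2eR^{-\delta})\ge v_*/2$. This contradicts (\ref{dual}).

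\emph{Step 3: the polynomial.} Let $g(z)=1-\sum_kc_ke^{k^Tz}$ on $\R^q$, and write $\|\cdot\|_{L^j}$ for moment norms. For $A\ge8$, (\ref{approx}) gives $\sum_k|c_k|\,\|e^{\lambda_k^T\xi}\|_{L^{16}}\le2$. Hence, for small $t$,
\[
\|g(L\xi)\|_{L^8}\le t+3\,pr(|\xi|>AR/2)^{1/16}\le2t.
\]
Put $Z_s=L\xi+s^{1/2}\varepsilon$ for $s\in\{t,2t\}$, and $w=\sum_kc_ke^{\lambda_k^T\xi}k$. Since $|k|\le CR$ on $\mathcal K$ and $tR^2\to0$, expanding $\exp(s^{1/2}k^T\varepsilon)$ gives
\begin{equation}\label{lin}
\|g(Z_s)+s^{1/2}\varepsilon^Tw\|_{L^8}\le CtR^2.
\end{equation}
Moreover, $w-k_*=-g(L\xi)k_*+\sum_kc_ke^{\lambda_k^T\xi}(k-k_*)$ has $L^8$-norm at most $2t|k_*|+2C_1R$. Thus $E|w|^2\ge C_1^2R^2$ and $\|g(Z_s)\|_{L^8}\le Ct^{1/2}R$.

Choose $k_0\in\N^q$ with $|k_0|\le CR$ such that
\[
f(z)=e^{k_0^Tz}g(z-LL^Tk_0)^2
\]
is a polynomial in $e^{z_1},\dots,e^{z_q}$. Shifting $\xi$ by $\lambda_{k_0}$ and using (\ref{lin}),
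\[
Ef(Z_s)=e^{|\lambda_{k_0}|^2/2}E\{e^{s^{1/2}k_0^T\varepsilon}g(Z_s)^2\}=e^{|\lambda_{k_0}|^2/2}\{sE|w|^2+O(t^{3/2}R^3)\}.
\]
So $Ef(Z_{2t})-Ef(Z_t)\ge ctR^2$. The same shift and the Cauchy--Schwarz inequality give $Ef(Z_s)^2\le e^{CR^2}\|g(Z_s)\|_{L^8}^4\le e^{CR^2}t^2$. Therefore $\Delta_t\ge e^{-CR^2}$. Since $R^{2+\delta}=2\log(1/t)$, the result holds for any $0<\epsilon<\delta/(2+\delta)$. \qed

\subsubsection*{Proof of Theorem \ref{t5}}
Put $D=1/(2\ell_1\ell_2)$. Counting lattice points in a triangle gives
\begin{equation}\label{count}
\#\{k\in\N^2:0<\lambda_k^2\le w\}=Dw+O(w^{1/2})\qquad(w>0).
\end{equation}

(a) Suppose that $\Delta_t\le At$ along a sequence $t\to0$. Passing to the limit for each fixed polynomial $\sum c_kX^k$ gives
\[
\Big|\sum_kc_k\tfrac12|k|^2e^{\lambda_k^2/2}\Big|\le A\Big\|\sum_kc_ke^{\lambda_k\xi}\Big\|_{L^2}.
\]
By the Riesz representation theorem there is $h\in L^2(\phi)$ such that the entire function $F(z)=E\{h(\xi)e^{z\xi-z^2/2}\}$ satisfies $F(\lambda_k)=|k|^2/2$ on $\N^2$ and $|F(z)|\le Ae^{|z|^2/2}$.

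Let $F_1(z)=F(z+\ell_1)-F(z)$. Then $F_1(\lambda_k)=k_1+1/2$, so in particular the $\lambda_k$ are distinct. Each of the functions
\[
F_1(z+\ell_1)-F_1(z)-1,\qquad F_1(z+\ell_2)-F_1(z)
\]
vanishes at every $\lambda_k$. Substitute $z=w^{1/2}$ in either one and call the result $\Phi(w)$. It is analytic on $\{\mathrm{Re}\,w\ge0,\ w\ne0\}$, and $\log|\Phi(w)|\le|w|/2+C|w|^{1/2}+C$.

If $\Phi$ is not identically zero, Carleman's formula \citep[Section 3.7]{Titchmarsh} gives
\begin{align*}
\sum_{1<\lambda_k^2<R}\left(\frac1{\lambda_k^2}-\frac{\lambda_k^2}{R^2}\right)
&\le\frac1{2\pi}\int_1^R\left(\frac1{y^2}-\frac1{R^2}\right)\log|\Phi(iy)\Phi(-iy)|\,dy\\
&\quad+\frac1{\pi R}\int_{-\pi/2}^{\pi/2}\log|\Phi(Re^{iu})|\cos u\,du+O(1).
\end{align*}
The left side is $D\log R+O(1)$ by (\ref{count}), and the right side is at most $(2\pi)^{-1}\log R+O(1)$. This is impossible, since $D>1/(2\pi)$. Both functions therefore vanish identically. Then $F_1$ is continuous and periodic on $\R$, yet increases by one under each shift by $\ell_1$. This is a contradiction.

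(b) Let $w_1<w_2<\cdots$ be the nonzero numbers $\lambda_k^2$, $k\in\N^2$, and put
\[
\Pi_j(w)=\prod_{l\ne j}(1-w^2/w_l^2).
\]
Since $\int_0^\infty\log(1+u^{-2})\,du=\pi$, (\ref{count}) gives, uniformly in $j$ as $|w|\to\infty$,
\begin{equation}\label{up}
\log|\Pi_j(w)|\le\sum_l\log(1+|w|^2/w_l^2)=\{\pi D+o(1)\}|w|.
\end{equation}
We also need a lower bound at $w_j$. By the arithmetic assumption, for large $j$ the interval $I_j=[w_j-w_j^{-C},w_j+w_j^{-C}]$ contains no other $w_l$. Write the counting function of $\{w_l:l\ne j\}$ as $Dw+\rho_j(w)$, so that $|\rho_j(w)|\le Cw^{1/2}$. Since $\int_0^\infty\log|1-u^{-2}|\,du=0$,
\[
\log|\Pi_j(w_j)|=\int_{(0,\infty)\setminus I_j}\log|1-w_j^2/w^2|\,d\rho_j(w)+O(1).
\]
Integrate by parts. The boundary terms are $O(w_j^{1/2}\log w_j)$, and the remaining integral is bounded by
\[
C\int_{(0,\infty)\setminus I_j}\frac{w_j^2\,dw}{w^{1/2}|w^2-w_j^2|}=O(w_j^{1/2}\log w_j).
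\]
Thus $|\Pi_j(w_j)|=e^{o(w_j)}$.

Choose $\epsilon>0$ with $\pi D+3\epsilon<1/2$. For $w_j=\lambda_k^2$, put $b_j=(e^{t|k|^2/2}-1)/t\le Cw_je^{Ctw_j}$, and define
\[
F(z)=\sum_jb_j\,\frac{z^2}{w_j}\,e^{\epsilon(z^2-w_j)}\,\frac{\Pi_j(z^2)}{\Pi_j(w_j)}.
\]
By (\ref{up}) and the lower bound, the series converges locally uniformly, and $|F(z)|\le Ce^{(\pi D+3\epsilon)|z|^2}$ uniformly for small $t$. By construction, $1+tF(\lambda_k)=e^{t|k|^2/2}$ for all $k\in\N^2$, including $k=0$. The Taylor coefficients $a_j$ of $F$ are real and satisfy
\[
\sum_jj!\,a_j^2=\frac1\pi\int_{\R^2}|F(x+iy)|^2e^{-x^2-y^2}dx\,dy\le C.
\]
Let $h=t\sum_ja_j\mathrm{He}_j$, where the $\mathrm{He}_j$ are the monic Hermite polynomials for $\phi$. Then $Eh(\xi)^2\le Ct^2$ and $E\{h(\xi)e^{z\xi-z^2/2}\}=tF(z)$. Hence (\ref{cov}) holds, and $\Delta_t\le Ct$. \qed

\subsubsection*{Proof of Theorem \ref{t6}}
Lemma \ref{l2}(a) with $H=t(e_3+e_6)(e_3+e_6)^T$ gives (\ref{cov}) for $P_0$ and $P_1$. Thus $\Delta\le Ct$, and the first assertion follows from (\ref{tensor}) and (\ref{par}).

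For the second, consider one cell with library size $S$. Given the latent variables, the total count $N_g$ of module $g$ is Poisson with mean $\nu_g=mSe^{W_g+D_g}$, where
\[
D_g=\log\Big(m^{-1}\sum_{g(j)=g}e^{\sigma\varepsilon_j}\Big)-\sigma\bar\varepsilon_g\ge0.
\]
The average inside the logarithm has bounded negative moments by Jensen's inequality, and its centred $L^8$-norm is $O(m^{-1/2})$ by Rosenthal's inequality. Using $|\log x|\le|x-1|/x^{1/2}$, we get $\|D_g-ED_g\|_{L^4}\le Cm^{-1/2}$. Lemma \ref{l4} gives the same bound for $\log\{(N_g+1)/\nu_g\}$.

With the weights $u_g$ from the proof of Lemma \ref{l3}, put
\[
U=\sum_{g\le3}u_g\log(N_g+1),\qquad U'=\sum_{g\ge4}u_g\log(N_g+1).
\]
The factors cancel, because $\sum_{g\le3}u_gW_g=\eta+\zeta$, and this variable has $L^4$-norm $O(1/m)$. Hence $U$ and $U'$ are within $Cm^{-1/2}$ in $L^4$ of one constant, which is the same under $P_0$ and $P_1$. The statistic $V=(U-E_0U)(U'-E_0U)$ therefore has variance at most $C/m^2$ under both laws.

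Under $P_0$, $U$ and $U'$ are independent, so $E_0V=0$. Under $P_1$ they are independent and identically distributed given $\zeta$. Put $\chi(\zeta)=E_1(U\mid\zeta)$. Gaussian integration by parts and the Cauchy--Schwarz inequality give
\[
E_1V\ge\var\chi(\zeta)\ge t\{E\chi'(\zeta)\}^2.
\]
Only $\nu_3$ among the first three intensities depends on $\zeta$, so
\[
E\chi'(\zeta)=E_1\left(\nu_3\log\frac{N_3+2}{N_3+1}\right)\ge\frac12E_1\left(\frac{\nu_3}{N_3+1}\right)=\frac12E_1(1-e^{-\nu_3})\ge\frac{1-e^{-S_0}}4.
\]
The last step uses $\nu_3\ge S_0$ whenever $W_3\ge0$. Thus $E_1V\ge c_1t$ for a constant $c_1>0$. Reject $P_0$ when the average of $V$ over the cells exceeds $c_1t/2$. By Chebyshev's inequality, both error probabilities are at most $C/(nm^2t^2)\le CM^4d^2/(n\theta^2)$. \qed

\begin{thebibliography}{99}
\bibitem[Aitchison and Ho(1989)]{AH} Aitchison, J. and Ho, C. H. (1989). The multivariate Poisson-log normal distribution. \emph{Biometrika}, 76, 643--653.
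\bibitem[Avella-Medina et~al.(2018)]{ABFL} Avella-Medina, M., Battey, H. S., Fan, J. and Li, Q. (2018). Robust estimation of high-dimensional covariance and precision matrices. \emph{Biometrika}, 105, 271--284.
\bibitem[Beurling(1989)]{Beurling} Beurling, A. (1989). \emph{The Collected Works of Arne Beurling, Vol.~2: Harmonic Analysis}. Birkh\"auser.
\bibitem[Cai et~al.(2011)]{CLL} Cai, T., Liu, W. and Luo, X. (2011). A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. \emph{Journal of the American Statistical Association}, 106, 594--607.
\bibitem[Carron(2011)]{Carron} Carron, J. (2011). On the incompleteness of the moment and correlation function hierarchy as probes of the lognormal field. arXiv:1105.4467.
\bibitem[Carron and Neyrinck(2012)]{CN} Carron, J. and Neyrinck, M. C. (2012). On the inadequacy of N-point correlation functions to describe nonlinear cosmological fields: explicit examples and connection to simulations. arXiv:1201.1444.
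\bibitem[Cassels(1957)]{Cassels} Cassels, J. W. S. (1957). \emph{An Introduction to Diophantine Approximation}. Cambridge University Press.
\bibitem[Chamberlain(1987)]{Chamberlain} Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. \emph{Journal of Econometrics}, 34, 305--334.
\bibitem[Chiquet et~al.(2019)]{CRM} Chiquet, J., Robin, S. and Mariadassou, M. (2019). Variational inference for sparse network reconstruction from count data. In \emph{International Conference on Machine Learning}.
\bibitem[Heyde(1963)]{Heyde} Heyde, C. C. (1963). On a property of the lognormal distribution. \emph{Journal of the Royal Statistical Society, Series B}, 25, 392--393.
\bibitem[Kulikov et~al.(2023)]{KNS} Kulikov, A., Nazarov, F. and Sodin, M. (2023). Fourier uniqueness and non-uniqueness pairs. arXiv:2306.14013.
\bibitem[Kunisky et~al.(2019)]{KWB} Kunisky, D., Wein, A. S. and Bandeira, A. S. (2019). Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636.
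\bibitem[Mathur et~al.(2026)]{MKS} Mathur, S., Keret, N. and Shojaie, A. (2026). Sparse directed network recovery from multivariate count time series. arXiv:2610.39236.
\bibitem[Misra et~al.(2017)]{MVL} Misra, S., Vuffray, M. and Lokhov, A. Y. (2017). Information theoretic optimal learning of Gaussian graphical models. arXiv:1703.04886.
\bibitem[Titchmarsh(1939)]{Titchmarsh} Titchmarsh, E. C. (1939). \emph{The Theory of Functions}, 2nd ed. Oxford University Press.
\bibitem[Vershynin(2018)]{Vershynin} Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\bibitem[Xiao et~al.(2021)]{X21} Xiao, F., Tang, J., Fang, H. and Xi, R. (2021). Gene regulatory network in single cells based on the Poisson log-normal model. arXiv:2111.04037.
\bibitem[Xiao et~al.(2022)]{X22} Xiao, F., Tang, J., Fang, H. and Xi, R. (2022). Estimating graphical models for count data with applications to single-cell gene network. In \emph{Advances in Neural Information Processing Systems}, 35.
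\bibitem[Zhang and Li(2026)]{ZL} Zhang, Y. and Li, H. (2026). Causal network discovery from interventional count data with latent linear DAGs. arXiv:2603.25838.
\bibitem[Zhang and Zou(2014)]{ZZ} Zhang, T. and Zou, H. (2014). Sparse precision matrix estimation via lasso penalized D-trace loss. \emph{Biometrika}, 101, 103--120.
\end{thebibliography}
\end{document}
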